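\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Per}{Per}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

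\title{On the Median Regularity of Convex M-estimators\\ under Gaussian Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symmetric limiting distribution justifies the HulC confidence interval at one data distribution. Uniform validity requires median unbiasedness at all nearby distributions as well. We ask when this holds for a linear contrast of an $M$-estimator whose limiting criterion is a convex drift, possibly with constraints, plus a linear term with a non-degenerate Gaussian coefficient of arbitrary mean. It is sufficient that, in some linear coordinates, the drift be a function of the contrast plus a function of the other coordinates. We prove that this separability is also necessary for strongly convex drifts and for homogeneous drifts in every dimension, and for all convex drifts with unique minimizers in dimensions up to eight. In every dimension from nine onward, we construct a non-separable drift whose contrast is exactly median unbiased at every mean. The threshold arises because the level sets of such a contrast solve a Gaussian version of the minimal surface equation.
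\end{abstract}

\section{Introduction}

Let $W_1,\dots,W_n$ be IID from $P\in\mathcal P$, let $\Theta\subseteq\R^p$, and consider an $M$-estimand and its $M$-estimator,
\[
\theta(P)=\argmin_{\phi\in\Theta}\E_P[L(\phi,W)],\qquad
\widehat\theta_n=\argmin_{\phi\in\Theta}\frac1n\sum_{i=1}^nL(\phi,W_i).
\]
The HulC interval of \citet{hulc} for a contrast $\ip{\ell}{\theta(P)}$ is the range of the estimates from $B=\lceil\log_2(2/\alpha)\rceil$ disjoint batches. Its coverage is controlled by the median bias
\begin{equation}\label{eq:bias}
\Big(\frac12-\min_{s\in\{-1,1\}}\P_P\big(s\ip{\ell}{\widehat\theta_n-\theta(P)}\ge0\big)\Big)_+ .
\end{equation}
If \eqref{eq:bias} tends to zero uniformly over $\mathcal P$, the estimator is called median regular \citep{medreg}, and HulC is uniformly valid. This can happen even when the limiting distribution is discontinuous in $P$. The standard example is the estimator $\max\{\overline W_n,0\}$ of $\max\{\E_PW,0\}$.

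With uniform inference in irregular problems as their motivation, \citet{source} studied when the limit of an $M$-estimator is symmetric. Their most detailed results concern the first class of \citet{pflug}, where the limit minimizes $\F(u)-\ip uY$ for a deterministic drift $\F$ and a random vector $Y$. They show that evenness of $\F$ gives symmetry when $Y$ is symmetric, and that it is necessary under further conditions. They also observe that median unbiasedness holds without evenness if the problem splits into one-dimensional problems.

These results concern a fixed $P$. We address the uniform question. Perturbing $P$ shifts the mean of $Y$ and moves the target, so we must decide when the contrast is median unbiased under \emph{every} shift. Suppose that $\F$ is convex, minimizers are unique, and $Y$ is a non-degenerate Gaussian vector. Call $\F$ separable if, in some linear coordinates, it is a function of the contrast plus a function of the remaining coordinates. Separability is easily seen to be sufficient. We prove the following.
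\begin{enumerate}
\item Separability is necessary, in every dimension, if $\F$ is strongly convex or positively homogeneous. This covers full-rank least squares with any convex constraint or penalty.
\item It is necessary for every such convex $\F$ if $p\le8$.
\item It is not necessary in general for any $p\ge9$.
\end{enumerate}
In the first two cases, therefore, the mechanism behind $\max\{\overline W_n,0\}$ is the only one available: the contrast must be a monotone function of one linear statistic. In particular, a symmetric limit does not imply uniform validity.

The closest statistical result that we know is due to \citet{hp}. Under regularity conditions, they rule out locally quantile unbiased estimation of functionals that are only directionally differentiable. Their notion requires a probability to equal the nominal level exactly. It thus excludes $\max\{\overline W_n,0\}$, and does not decide when \eqref{eq:bias} vanishes.

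Our proofs start from the observation that the level sets of a median unbiased contrast are entire graphs left fixed by one step of the threshold dynamics of \citet{mbo}. Equivalently, they are nonlocal minimal graphs for the Gaussian kernel. Classical entire minimal graphs in $\R^p$ are necessarily flat exactly when $p\le8$ \citep{simons,bdg}. The same threshold governs monotone solutions of the Allen--Cahn equation that connect the two phases \citep{savin,dkw}. For fractional kernels, which are scale invariant, see \citet{fv} and \citet{dw1,dw2}. For classes of kernels that include integrable ones, \citet{csv} obtain flatness results in dimensions two and three. We prove the Gaussian statements that we need, including the counterexample, and credit the borrowed techniques in Section~\ref{sec:bernstein}. The result for strongly convex drifts rests on a feature special to $M$-estimators: strong convexity makes the slope of a level set an $L^2$-bounded martingale along a random walk on that set.

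Section~\ref{sec:limit} describes the shifted limit and three examples. Section~\ref{sec:suff} treats sufficiency. Section~\ref{sec:nec} contains the main results and returns to the examples, and Section~\ref{sec:conc} concludes. All proofs are in the supplement.

\section{Limiting Distributions under Local Perturbations}\label{sec:limit}

\subsection{The Shifted Limit}

We absorb constraints into the drift by allowing $\F$ to equal $+\infty$. In the notation of \citet{source}, $\F=\mathbb D+\mathbb X$. The following is assumed throughout.
\begin{enumerate}[label=\bf(A\arabic*)]
\item\label{A1} The function $\F:\R^p\to(-\infty,\infty]$ is proper, convex and lower semi-continuous. For every $y\in\R^p$, the function $u\mapsto\F(u)-\ip uy$ has a unique minimizer $T(y)$. Also, $Y\sim N(0,\Sigma)$ with $\Sigma$ positive definite, and $\ell\in\R^p\setminus\{0\}$.
\end{enumerate}
Minimizers exist and are unique if, for instance, $\F$ is superlinear and strictly convex on its domain. Under \ref{A1}, the conjugate $\psi=\F^*$ is finite and continuously differentiable, and $T=\nabla\psi$ \citep[Theorems 23.5, 25.1 and 25.5]{rock}.

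At a fixed distribution, the limit of the normalized estimator is $T(Y)$, where $Y$ is the limit of the normalized score. A perturbation that gives the score mean $h$ replaces this limit by $T(h+Y)$ and the local target by $T(h)$. We use the following form of this statement only to pass from the limit back to the sample.
\begin{enumerate}[label=\bf(A\arabic*),start=2]
\item\label{A2} There are $r_n>0$ such that, for every $h\in\R^p$, some sequence $P_{n,h}\in\mathcal P$ satisfies
$r_n(\widehat\theta_n-\theta(P_{n,h}))\overset d\to T(h+Y)-T(h)$ under $P_{n,h}$.
\end{enumerate}

\begin{definition}\label{def:reg}
Let $f(y)=\ip\ell{T(y)}$. The drift $\F$ is \emph{median regular along $\ell$} if
\[
\P\big(f(h+Y)\ge f(h)\big)\ge\tfrac12\quad\text{and}\quad
\P\big(f(h+Y)\le f(h)\big)\ge\tfrac12\qquad\text{for all }h\in\R^p .
\]
\end{definition}

Only one covariance matrix is involved, and $f(h+Y)$ may have atoms. The definition also has an exact finite-sample meaning. For the loss
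\begin{equation}\label{eq:loss}
L(\phi,W)=\F(\phi)-\ip\phi W,\qquad\phi\in\R^p,
\end{equation}
we have $\widehat\theta_n=T(\overline W_n)$ and $\theta(P)=T(\E_PW)$.

\begin{proposition}\label{prop:hulc}
Consider the HulC interval for $\ip\ell{\theta(P)}$ from $B$ batches of size $n$.
\begin{enumerate}[label=(\alph*)]
\item For the loss \eqref{eq:loss} and $W_i\sim N(h,n\Sigma)$, its miscoverage is at most $2^{1-B}$ for all $h$ and $B$ if and only if $\F$ is median regular along $\ell$.
\item If \ref{A2} holds and $\F$ is not median regular along $\ell$, then there is $\delta>0$ such that, for every $B$, the supremum of the miscoverage over $\mathcal P$ has limit inferior at least $(1/2+\delta)^B$ as $n\to\infty$.
\end{enumerate}
\end{proposition}

For $B=\lceil\log_2(2/\alpha)\rceil$, the bound in (b) is at least $\frac14\alpha^{1-\log_2(1+2\delta)}$. Its ratio to the nominal level $\alpha$ diverges as $\alpha\to0$.

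\subsection{Examples}

\begin{example}[Constrained Mean]\label{ex:mean}
Least squares estimation of a mean over a closed convex set $\Theta$ corresponds to \eqref{eq:loss} with $\F(u)=|u|^2/2$ on $\Theta$ and $\F=+\infty$ elsewhere. Here $T$ is the projection onto $\Theta$. The target is the projection of $\E_PW$, which is not assumed to lie in $\Theta$. If $\Theta$ is a cone, then \ref{A2} holds with $r_n=\sqrt n$ and $P_{n,h}=N(h/\sqrt n,\Sigma)$.
\end{example}

\begin{example}[LAD Regression]\label{ex:lad}
Suppose that the error distribution function, minus $1/2$, behaves like a multiple of $\sgn(t)|t|^\kappa$ near zero, where $\kappa>0$. The drift of the least absolute deviation estimator is then a multiple of $\E|\ip uX|^{1+\kappa}$, where $X$ follows the limiting design distribution \citep{knight}. For a spherically symmetric design, it is a multiple of $|u|^{1+\kappa}$.
\end{example}

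\begin{example}[Convex Bridge Estimators]\label{ex:bridge}
In a Gaussian linear model with coefficient $\beta$ and positive definite Gram matrix $C$, take
\[
\F(u)=\tfrac12\ip u{Cu}+\lambda\sum_{j=1}^p|u_j|^q,\qquad\lambda>0,\quad q\ge1 .
\]
The bridge estimator is $T(C\beta+Y)$ with $\Sigma=\sigma^2C$. Its $M$-estimand is $T(C\beta)$, the minimizer of the \emph{penalized} population criterion.
\end{example}

\section{A Sufficient Condition for Median Regularity}\label{sec:suff}

\begin{definition}
The drift $\F$ is \emph{separable along $\ell$} if there are $a\in\R^p$ with $\ip a\ell=1$ and proper convex functions $\F_1,\F_2$ such that
\[
\F(\tau a+\eta)=\F_1(\tau)+\F_2(\eta)\qquad\text{for all }\tau\in\R,\ \eta\in\ell^\perp .
\]
\end{definition}

In these coordinates $\tau$ is the contrast and $\eta$ is the nuisance parameter. The next result is a coordinate-free form of the observation in \citet[Section 4.2]{source}.

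\begin{proposition}\label{prop:suff}
If $\F$ is separable along $\ell$, then $\ip\ell{T(y)}$ is a non-decreasing function of $\ip ay$, and $\F$ is median regular along $\ell$. For the loss \eqref{eq:loss}, the median bias \eqref{eq:bias} is at most $n^{-1/2}\E|S|^3/(\E S^2)^{3/2}$ whenever $S=\ip a{W-\E_PW}$ has positive finite variance.
\end{proposition}

\section{Necessity of Separability}\label{sec:nec}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Assume \ref{A1} and at least one of the following:
\begin{enumerate}[label=(\roman*)]
\item $\F(u)-\mu|u|^2/2$ is convex for some $\mu>0$;
\item there is $q>1$ with $\F(tu)=t^q\F(u)$ for all $t>0$ and $u\in\R^p$;
\item $p\le8$.
\end{enumerate}
Then $\F$ is median regular along $\ell$ if and only if it is separable along $\ell$.
\end{theorem}

The bound in (iii) cannot be improved.

\begin{theorem}\label{thm:nine}
For every $p\ge9$, positive definite $\Sigma$ and $\ell\ne0$, there is a non-negative superlinear $\F$ with $\F(0)=0$ that satisfies \ref{A1}, is not separable along $\ell$, and has
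\[
\P\big(\ip\ell{T(h+Y)-T(h)}>0\big)=\P\big(\ip\ell{T(h+Y)-T(h)}<0\big)=\tfrac12\qquad\text{for all }h\in\R^p .
\]
\end{theorem}

In our construction $T$ is smooth and the contrast is constrained to a bounded interval. If one asks for all contrasts at once, Theorem~\ref{thm:main} leaves only Gaussian limits and one-dimensional problems.

\begin{corollary}\label{cor:all}
Under the assumptions of Theorem~\ref{thm:main}, $\F$ is median regular along every $\ell\neq0$ if and only if $T$ is affine or the range of $T$ lies in a line.
\end{corollary}

\subsection{The Examples Revisited}

\paragraph{Example~\ref{ex:mean}.}
Condition (i) holds. Suppose that $\Theta$ has non-empty interior. If $\F$ is separable, its mixed second derivatives in the interior give $\ip a\eta=0$ for all $\eta\in\ell^\perp$, so $a$ is parallel to $\ell$. Hence, in every dimension, $\F$ is median regular along $\ell$ if and only if
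\[
\Theta=\{\tau\ell+\eta:\ \tau\in I,\ \eta\in K\}
\]
for an interval $I$ and a convex set $K\subseteq\ell^\perp$. All coordinates are median regular if and only if $\Theta$ is a product of intervals.

Consider the isotonic cone $\{u_1\le\dots\le u_p\}$ with $p\ge3$. The product form requires each facet normal $e_{j+1}-e_j$ to be parallel or orthogonal to $\ell$. Consecutive normals are neither parallel nor orthogonal to each other, so all must be orthogonal to $\ell$. The only median regular contrasts are the multiples of $u_1+\dots+u_p$.

\paragraph{Example~\ref{ex:lad}.}
The drift $|u|^{1+\kappa}$ is even, so $T(Y)$ is symmetric. It also satisfies (ii). Separability would give $|\tau a+\eta|^{1+\kappa}=|\tau a|^{1+\kappa}+|\eta|^{1+\kappa}$. For $\eta\ne0$, the left side has a finite positive second derivative at $\tau=0$, and the right side has one only if $\kappa=1$. So for $p\ge2$ and $\kappa\ne1$, no contrast is median regular, although the limit is symmetric.

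\paragraph{Example~\ref{ex:bridge}.}
Condition (i) holds. Let $q\ne2$ and $\ell=e_j$. Separability requires
\[
\partial_a\partial_k\F=(Ca)_k+\lambda a_k(|u_k|^q)''=0\qquad(k\ne j)
\]
in the sense of distributions. This forces $a_k=0$ for $k\neq j$, and then $C_{kj}=0$. Thus the $j$th coordinate, in the LASSO for example, is median regular for its $M$-estimand if and only if the $j$th covariate is orthogonal to all the others.

\subsection{A Bernstein Problem}\label{sec:bernstein}

After a linear change of variables, $\Sigma=I$ and $\ell=e_p$. Put $d=p-1$ and write points of $\R^p$ as $X=(x,z)\in\R^d\times\R$. Let $N$ be a standard normal vector of the appropriate dimension, with density $\gamma$. Let $\Phi$ and $\varphi$ be the univariate normal distribution function and density.

\begin{lemma}\label{lem:levels}
Suppose that $\F$ is median regular along $e_p$, with $\Sigma=I$. For every $\tau\in(\inf f,\sup f)$, we have $\{f<\tau\}=\{z<w_\tau(x)\}$, where $w=w_\tau:\R^d\to\R$ satisfies
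\begin{equation}\label{eq:graph}
\E\,\Phi\big(w(x+N)-w(x)\big)=\tfrac12\qquad\text{for all }x\in\R^d .
\end{equation}
Every Borel solution $w:\R^d\to\R$ of \eqref{eq:graph} is real analytic.
\end{lemma}

To a solution we associate its subgraph $A=\{z<w(x)\}$ and the Markov kernel
\[
K(x,dy)=m(x)^{-1}\gamma\big(y-x,\,w(y)-w(x)\big)\,dy,
\]
where $m(x)$ is the normalizing constant. A \emph{blow-down} of a set $A$ is an $L^1_{\rm loc}$ limit of $A/R_j$ with $R_j\to\infty$.

\begin{theorem}\label{thm:flat}
A Borel solution $w:\R^d\to\R$ of \eqref{eq:graph} is affine in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item some blow-down of $A$ is a half-space;
\item $d\le7$;
\item there is a Borel $g:\R^d\to[0,\infty]$ with $g(0)<\infty$, $g\ge|\nabla w|^2$ and $Kg\le g$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:exist}
For every $d\ge8$, equation \eqref{eq:graph} has a non-affine real analytic solution with $w(0)=0$.
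\end{theorem}

Case (c) is where strong convexity enters. It yields the inequality $\partial_\tau w_\tau\ge\mu(1+|\nabla w_\tau|^2)$, and we take $g=\mu^{-1}\partial_\tau w_\tau$. For classical minimal graphs, growth conditions on the gradient are known to force flatness in every dimension \citep{eh}. Condition (c) plays a similar role.

The proof of (a) uses the calibration of \citet{cabre} and \citet{pagliari}. A penalization, in the spirit of \citet{cl}, then replaces $A$ by an almost minimizer of the classical perimeter. The last step is the sliding method, as in \citet{bhm}. Part (b) reduces to (a) by De Giorgi's argument for minimal graphs; see \citet[Chapter 17]{giusti}. The solution in Theorem~\ref{thm:exist} has the symmetries of the example of \citet{bdg}. We obtain it as a normalized limit of approximate solutions, an idea used by \citet{simon} and \citet{jm}. The main work is to show that the limit is finite everywhere.

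\section{Conclusions}\label{sec:conc}

Under the conditions of Theorem~\ref{thm:main}, median unbiasedness under all shifts can be read off from the drift. It holds exactly when the contrast separates from the nuisance parameters, whatever the covariance and whether or not the limit is symmetric. Without separation, and under \ref{A2}, HulC applied to the $M$-estimator is not uniformly valid at small levels $\alpha$. This does not rule out valid inference from other estimators.

Our results concern convex drifts, linear contrasts and Gaussian linear noise, with the shift ranging over all of $\R^p$. We have not treated models that restrict the shift, such as a mean known to satisfy the constraint. Nor have we treated the nonlinear Gaussian and Poisson classes of limits. For $p\ge9$, it would be interesting to know whether a non-separable median regular contrast can have unbounded range.

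\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\renewcommand{\theHsection}{S.\arabic{section}}
\renewcommand{\theHequation}{E.\arabic{equation}}
\begin{center}\Large\bf Supplement to ``On the Median Regularity of Convex M-estimators under Gaussian Shifts''\end{center}

\section{Auxiliary Results}

We write $|\cdot|$ for both the Euclidean norm and Lebesgue measure. Positive constants $c,C$ may change from line to line. They depend only on the dimension unless we say otherwise. For a Borel function $\chi$ with values in $[0,1]$, set
\[
V_\chi(X)=\E\chi(X+N)-\tfrac12,\qquad V_A=V_{\one_A}.
\]
The function $V_\chi$ is real analytic and $1$-Lipschitz. By completeness of the normal location family, it vanishes identically only if $\chi=1/2$ almost everywhere. Otherwise its zero set is null.

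Call $A$ \emph{balanced} if $V_A\ge0$ on $A$ and $V_A\le0$ on $A^c$. If $f$ satisfies Definition~\ref{def:reg} with $\Sigma=I$, then every sublevel or superlevel set of $f$, strict or not, is balanced. For example, if $h\in A=\{f<\tau\}$ then $\{f\le f(h)\}\subseteq A$, and if $h\notin A$ then $\{f\ge f(h)\}\subseteq A^c$.

\subsection{Facts about the Classical Perimeter}

A set $M\subseteq\R^p$ of locally finite perimeter is a \emph{$\Lambda$-minimizer} if
\[
\Per(M;B)\le\Per(M';B)+\Lambda|M\triangle M'|
\]
whenever $B$ is a ball and $M\triangle M'\Subset B$. It is a \emph{minimizer} if $\Lambda=0$. For such sets, $\partial M$ denotes the support of $D\one_M$. We use the following standard results, for $p\geq2$; see \citet[Chapters 21, 22, 26 and 28]{maggi}.

\begin{enumerate}[label=(G\arabic*)]
\item\label{G1} A sequence of $\Lambda_j$-minimizers with $\Lambda_j\to0$ has a subsequence that converges in $L^1_{\rm loc}$ to a minimizer. The boundary of a minimizer is Lebesgue null.
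\item\label{G2} Every minimizer has a blow-down that is a minimizing cone. In $\R^8$, the boundary of a minimizing cone is a real analytic minimal hypersurface away from the origin.
\item\label{G3} There is $\eps_1>0$ with the following property. Let $M$ be a $\Lambda$-minimizer and $H$ a half-space with $\dist(0,\partial H)\le\eps_1$ and $\eps:=\Lambda+|(M\triangle H)\cap B_1|\le\eps_1$. Then some half-space $H'$ satisfies $|(M\triangle H')\cap B_\vartheta|\le C\vartheta^{p+1/4}\eps$ for all $0<\vartheta\le\eps_1$.
\end{enumerate}

Here is how \ref{G3} follows from the usual form of the regularity theorem. By compactness and that theorem, in a fixed cylinder about the origin $M$ is the subgraph over $\partial H$ of a function $v$ with $\|v\|_{C^{1,1/4}}\le C$ and $\|v\|_{L^1}\le\eps$. The first variation gives $|\dv(b\nabla v)|\le\Lambda$ weakly, where $b=(1+|\nabla v|^2)^{-1/2}$ is H\"older continuous and bounded below. Local boundedness and the interior Schauder estimate \citep[Chapters 3 and 4]{hl} give $\|v\|_{C^{1,1/4}}\le C\eps$ on a smaller disc. Take $\partial H'$ to be the tangent plane to the graph above the centre of the disc.

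\subsection{Solutions at Large Scales}

In this subsection $d\ge1$, and $w$ solves \eqref{eq:graph}. We write $\Gamma$ for its graph, $A$ for its subgraph, $\chi=\one_A$, and $A_{X,R}=(A-X)/R$. The function
\[
V_A(x,z)=\E\Phi(w(x+N)-z)-\tfrac12
\]
has $\partial_zV_A<0$ and vanishes on $\Gamma$. Hence $A=\{V_A>0\}$ and $\Gamma=\{V_A=0\}$, and $w$ is real analytic by the implicit function theorem.

Let $\varsigma(X,X')$ be the sign of $(w(x')-z')-(w(x)-z)$. This function is antisymmetric, and it equals $-1$ on $A\times A^c$. Equation \eqref{eq:graph} says that
\begin{equation}\label{eq:cal}
\int\gamma(X'-X)\,\varsigma(X,X')\,dX'=0\qquad\text{for every }X\in\R^p .
\end{equation}
Fix $r_0$ with $\P(|N|\ge r_0)\le1/4$.

\begin{lemma}\label{lem:density}
If $X_0\in\Gamma$ and $R\ge2r_0$, then $A$ and $A^c$ both have measure at least $cR^p$ in $B_R(X_0)$.
\end{lemma}

\begin{proof}
Centre all balls at $X_0$. Put $A_r=A\cap B_r$, $v(r)=|A_r|$ and $I(S,S')=\int_S\int_{S'}\gamma(X'-X)\,dX'dX$. Since $V_A(X_0)=0$, we have $v(r_0)\ge1/4$.

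Integrate \eqref{eq:cal} over $A_r$. Pairs in $A_r\times A_r$ cancel, so $I(A_r,A^c)\le I(A_r,A\setminus B_r)$. Hence $I(A_r,A_r^c)\le2I(A_r,B_r^c)$. By the Riesz rearrangement inequality, $I(A_r,A_r^c)$ is at least its value for a ball of the same volume. For $r\ge r_0$ that value is at least $cv(r)^{1-1/p}$. Therefore
\[
G(R):=\int_{r_0}^Rv(r)^{1-1/p}dr\le C\int_{A_R}\int_0^\infty\P(|N|\ge t)\,dt\,dX\le Cv(R).
\]
So $G'\ge cG^{1-1/p}$, and $G>0$ on $(r_0,\infty)$. This gives $v(R)\ge cG(R)\ge c(R-r_0)^p$. The argument for $A^c$ is the same.
\end{proof}

\begin{lemma}\label{lem:approx}
Let $\beta=1/(2p+1)$. For every $X_0\in\R^p$ and $R\ge1$, there is a $CR^{-\beta}$-minimizer $M$ with
\[
|(M\triangle A_{X_0,R})\cap B_{R^\beta}|\le CR^{-\beta}.
\]
Consequently, every sequence $R_j\to\infty$ has a subsequence along which $A/R_j$ converges to a minimizer.
\end{lemma}

\begin{proof}
Let $L=R^{1+\beta}$, $\omega(X)=e^{-|X-X_0|/L}$ and $\|g\|=\int\omega|g|$. We use the bounds
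\[
\omega(X+Z)\le e^{|Z|/L}\omega(X),\qquad|\omega(X+Z)-\omega(X)|\le L^{-1}e^{|Z|}\omega(X).
\]
For $g:\R^p\to[0,1]$, define
\[
\mathcal E(g)=\frac{\E\|g(\cdot+N)-g\|}{\E|N_1|},\qquad\mathcal E_0=\mathcal E(\chi).
\]

\emph{Step 1: $\chi$ almost minimizes $\mathcal E$.} We have $|g(X')-g(X)|\ge\varsigma(X,X')(g(X')-g(X))$, with equality for $g=\chi$. Put $k=g-\chi$. Applying \eqref{eq:cal} in each variable gives
\begin{align*}
\E|N_1|\,(\mathcal E(g)-\mathcal E_0)
&\ge\iint\omega(X)\gamma(X'-X)\varsigma(X,X')\big(k(X')-k(X)\big)\\
&=\iint\big(\omega(X)-\omega(X')\big)\gamma(X'-X)\varsigma(X,X')k(X').
\end{align*}
Thus, for a dimensional constant $C_0$,
\begin{equation}\label{eq:almost}
\mathcal E_0\le\mathcal E(g)+C_0L^{-1}\|g-\chi\| .
\end{equation}
Taking $g=0$ shows that $\mathcal E_0\le CL^{p-1}$.

\emph{Step 2: comparison with total variation.} Integration along segments gives
\begin{equation}\label{eq:tv}
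\mathcal E(g)\le\frac{\E[e^{|N|/L}|N_1|]}{\E|N_1|}\int\omega|Dg|\le(1+C/L)\int\omega|Dg|
\end{equation}
for smooth $g$, and then for $g\in BV_{\rm loc}$ by mollification.

For a bound in the other direction, let $\Delta(Z)=\|\chi(\cdot+Z)-\chi\|$. Then $\Delta(Z)\le\Delta(Z')+e^{|Z'|/L}\Delta(Z-Z')$. Averaging over $Z'\in B_1$ gives $\Delta(Z)\le C\mathcal E_0$ for $|Z|\le1$. Splitting $Z$ into steps of length at most one gives $\Delta(Z)\le C(1+|Z|)\mathcal E_0$ for $|Z|\le L$.

Let $\phi$ be the convolution of $\chi$ with a standard mollifier supported in $B_{\sqrt L}$. The second derivatives of the mollifier have integral zero. So the bound on $\Delta$ and Jensen's inequality yield
\[
\|\phi-\chi\|\le CL^{1/2}\mathcal E_0,\qquad
\|\nabla^2\phi\|\le CL^{-1/2}\mathcal E_0,\qquad
\mathcal E(\phi)\le e^{1/\sqrt L}\mathcal E_0 .
\]
By Taylor's formula,
\[
|\ip{\nabla\phi(X)}N|\le|\phi(X+N)-\phi(X)|+|N|^2\int_0^1|\nabla^2\phi(X+tN)|\,dt .
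\]
Hence $\|\nabla\phi\|\le\mathcal E(\phi)+C\|\nabla^2\phi\|\le(1+CL^{-1/2})\mathcal E_0$.

\emph{Step 3: penalization.} Let $\lambda=2C_0/L$. Minimize
\[
J(g)=\int\omega|Dg|+\lambda\|g-\chi\|\qquad\text{over }g\in BV_{\rm loc}(\R^p;[0,1]).
\]
The minimum is attained, by compactness and lower semi-continuity. The coarea formula gives $J(g)=\int_0^1J(\one_{\{g>t\}})\,dt$, so it is attained at an indicator $\one_M$. By Step 2, $J(\one_M)\le J(\phi)\le\mathcal E_0+CL^{p-3/2}$. By \eqref{eq:almost} and \eqref{eq:tv},
\[
\mathcal E_0\le(1+C/L)J(\one_M)-\tfrac\lambda2\|\one_M-\chi\| .
\]
Together these give $|(M\triangle A)\cap B_L(X_0)|\le e\|\one_M-\chi\|\le CL^{p-1/2}$.

Now suppose that $M\triangle M'\Subset B$. Let $\omega_0=\inf_B\omega$ and $t=\omega_0/\omega$. In $B$ we have $0<t\le1$ and $\omega|\nabla t|\le\omega_0/L$. Test $J$ with $\one_M+t(\one_{M'}-\one_M)$. In $B$, its variation is at most $(1-t)|D\one_M|+t|D\one_{M'}|+|\nabla t|\one_{M\triangle M'}$. We obtain
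\[
0\le\omega_0\big[\Per(M';B)-\Per(M;B)+(\lambda+1/L)|M\triangle M'|\big].
\]
So $M$ is a $C/L$-minimizer. The set $(M-X_0)/R$ has the stated properties, because $R/L=R^{-p}L^{p-1/2}=R^{-\beta}$. The last assertion follows from \ref{G1}.
\end{proof}

\subsection{One Step of the Random Walk}

We keep the notation of the previous subsection. For $\xi\in\R^d$, let $\Pi_\xi$ be the orthogonal projection of $\R^p$ onto $\{z=\ip\xi x\}$, and let $m_\xi=(2\pi(1+|\xi|^2))^{-1/2}$.

\begin{lemma}\label{lem:step}
Fix $x$, put $\xi=\nabla w(x)$, and suppose that
\[
\delta(x)^2:=\int|\nabla w(y)-\xi|^2K(x,dy)<\infty .
\]
Let $Z=(y-x,w(y)-w(x))$, where $y\sim K(x,\cdot)$. Then $\E\nabla w(y)=\xi$, and
\[
m(x)|\E Z|\le C\delta(x),\qquad
\big|m(x)\E Q(Z)-m_\xi\E Q(\Pi_\xi N)\big|\le C_Q\,\delta(x)^{1/2}
\]
for every polynomial $Q$.
\end{lemma}

\begin{proof}
Translate $(x,w(x))$ to the origin, and write $m,\delta,\Pi$ for $m(x),\delta(x),\Pi_\xi$. Let $\nu$ be the upward unit normal of $\Gamma$, let $\nu_0=\nu(0)$, and let $\sigma$ be surface measure. Since $\nu\,d\sigma=(-\xi,1)\,dy+(\xi-\nabla w,0)\,dy$,
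\begin{equation}\label{eq:tilt}
|\Pi\nu|\,d\sigma\le|\nabla w-\xi|\,dy,\qquad
-\ip\nu{\nu_0}\,d\sigma\le|\nabla w-\xi|\,dy .
\end{equation}
We have $m\le1$ and $(1+|Z|^2)^2\gamma(Z)\le Ce^{-|y|^2/4}$. So the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\int(1+|Z|^2)\gamma(Z)|\nabla w(y)-\xi|\,dy\le C\delta .
\end{equation}
In particular $\int_\Gamma(1+|X|^2)\gamma\,d\sigma<\infty$, which justifies our uses of the divergence theorem. First,
\[
\nabla V_A(0)=-\int_\Gamma\gamma\nu\,d\sigma=-m\,\E(-\nabla w(y),1).
\]
This vector is normal to $\Gamma$ at the origin, so $\E\nabla w(y)=\xi$.

Next we compare $A$ with the half-space $H=\{\zeta<0\}$, where $\zeta=\ip X{\nu_0}$. Let $q(\zeta)=\P(\Pi N+\zeta\nu_0\in A)$. Let $\rho$ be the image, under $y\mapsto\zeta=\ip Z{\nu_0}$, of the measure $\varphi(\zeta)^{-1}\gamma(Z)|\nabla w-\xi|\,dy$. With $\varpi(\zeta)=(1+\zeta^2)\varphi(\zeta)$, we have
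\begin{equation}\label{eq:slice}
\int\varpi\,d\rho\le C\delta,\qquad
\min\{q,1-q\}\,d\zeta\le C\,d\rho,\qquad q'\le\rho .
\end{equation}
The first bound follows from \eqref{eq:cs}. The second follows from the Gaussian isoperimetric inequality in each slice $\{\zeta=\text{const}\}$, the coarea formula on $\Gamma$, and \eqref{eq:tilt}; here the tangential gradient of $\zeta$ has length $|\Pi\nu|$. The third holds in the sense of distributions, by the divergence theorem in the direction $\nu_0$ and \eqref{eq:tilt}.

Let $r$ be the right-continuous primitive of $\rho$ with $r(0)=0$. Since $\int_{|\zeta|}^\infty\varpi\le C\varpi(\zeta)$, we have $\int\varpi|r|\le C\delta$. The function $q-r$ agrees almost everywhere with a non-increasing function. Let $\zeta_0\in[-\infty,\infty]$ be a point at which that function crosses $1/2$. Then, almost everywhere,
\[
|q-\one_{\{\zeta<\zeta_0\}}|\le\min\{q,1-q\}+2|r| .
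\]
So $\int\varpi|q-\one_{\{\zeta<\zeta_0\}}|\le C\delta$. As $\int q\varphi=1/2$, it follows that $|\Phi(\zeta_0)-1/2|\le C\delta$. Also $|\int_0^{\zeta_0}\varpi|\le C|\Phi(\zeta_0)-1/2|$. Therefore
\begin{equation}\label{eq:close}
\int_{A\triangle H}(1+\zeta^2)\gamma=\int\varpi\,|q-\one_{\{\zeta<0\}}|\le C\delta .
\end{equation}

Now $m\E Q(Z)=\int_A\partial_z(Q\gamma)$ and $m_\xi\E Q(\Pi N)=\int_H\partial_z(Q\gamma)$. The moment bound follows from \eqref{eq:close} and Cauchy--Schwarz.

Finally, $m\E Z=-Se_p$ for the symmetric matrix $S=\int_A\nabla^2\gamma$. By \eqref{eq:tilt} and \eqref{eq:cs}, the matrix $S\Pi=\int_\Gamma\nabla\gamma\otimes\Pi\nu\,d\sigma$ has norm at most $C\delta$. The remaining entry is $\ip{\nu_0}{S\nu_0}=\int(\one_A-\one_H)(\zeta^2-1)\gamma$, which is $O(\delta)$ by \eqref{eq:close}.
\end{proof}

\subsection{Barriers}

Write $\mathcal H(U)=\dv(\nabla U/|\nabla U|)$. The next lemma is the usual consistency estimate for threshold dynamics \citep{evans}, in a form that compares two functions.

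\begin{lemma}\label{lem:expand}
Let $U_0,U_1$ be Borel functions on a Euclidean space with $U_i(0)=0$, $\|U_i\|_{C^5(B_\delta)}\le\Lambda$ and $|\nabla U_i(0)|\ge1/\Lambda$. For $0<\sigma\le1$, put
\[
\mathcal R(U)=\P(U(\sigma N)>0)-\tfrac12-\tfrac12\varphi(0)\,\sigma\,\mathcal H(U)(0).
\]
Then, with constants that also depend on $\delta$ and $\Lambda$,
\[
|\mathcal R(U_1)-\mathcal R(U_0)|\le C\sigma^2\|U_1-U_0\|_{C^4(B_\delta)}+Ce^{-c/\sigma^2}.
\]
\end{lemma}

\begin{proof}
Let $\eps=\|U_1-U_0\|_{C^4(B_\delta)}$. Rotate each $\nabla U_i(0)$ to the last axis, using rotations that differ by at most $C\eps$. By the implicit function theorem, in a fixed cylinder $\{U_i>0\}$ becomes $\{z>-g_i(x)\}$. Here $g_i(0)=0$, $\nabla g_i(0)=0$ and $\Delta g_i(0)=\mathcal H(U_i)(0)$. After multiplication by a fixed cutoff, $\|g_i\|_{C^3}\le C$, and $k=g_1-g_0$ has $\|k\|_{C^3}\le C\eps$.

Up to an error $Ce^{-c/\sigma^2}$, we have $\P(U_i(\sigma N)>0)=\E\Phi(g_i(\sigma N)/\sigma)$. The difference of these two expectations is
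\[
\int_0^1\E\Big[\varphi\Big(\frac{(g_0+tk)(\sigma N)}\sigma\Big)\frac{k(\sigma N)}\sigma\Big]dt .
\]
The first factor is $\varphi(0)+O(\sigma|N|^2)$. The second is $\frac\sigma2\ip N{\nabla^2k(0)N}+O(\eps\sigma^2|N|^3)$. So the difference equals $\frac12\varphi(0)\sigma\Delta k(0)+O(\eps\sigma^2)$.
\end{proof}

For $x=(x',x'')\in\R^4\times\R^4$, put $s=|x'|$ and $t=|x''|$. We identify sets and functions that depend only on $(s,t)$ with their counterparts in the quarter plane. Let
\[
\Omega=\{s>t\},\qquad G_b=(s^2-t^2)s^b,\qquad G=G_{5/4}.
\]

\begin{lemma}\label{lem:barrier}
There are absolute constants $s_1,m_0,\eta>0$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $x\in\Omega$ and $s\ge s_1$, then
\[
\P\big(G_{1/2}(x+N)\ge G_{1/2}(x)\big)\le\tfrac12-c\,\frac{s-t}{s^2}+Ce^{-cs^2}.
\]
\item Let $0\le\eps\le1$ and $U(x,z)=G(x)-\eps(z+\eta s)_+^{9/10}$. If $X=(x,z)$ has $z\ge0$ and $U(X)\ge m_0$, then $\P(U(X+N)>U(X))>1/2$.
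\end{enumerate}
\end{lemma}

\begin{proof}
Let $k=1-t^2/s^2$, which is comparable to $(s-t)/s$ on $\Omega$. The set $\{G_b>m\}$ equals $\{Q>0\}$, where $Q=s^2-t^2-ms^{-b}$. On its boundary,
\[
Q_s=s(2+bk),\qquad Q_t=-2t,\qquad Q_{ss}=2-b(b+1)k,\qquad Q_{tt}=-2 .
\]
Substitution into
\[
|\nabla Q|\,\mathcal H(Q)=\frac{3Q_s}s+\frac{3Q_t}t+\frac{Q_{ss}Q_t^2+Q_{tt}Q_s^2}{Q_s^2+Q_t^2}
\]
gives
\begin{equation}\label{eq:H}
\mathcal H(G_b)=\frac{k\,\big[-4(b-1)(b-2)+(14b^2-8b)k+3b^3k^2\big]}{s\,\big((2+bk)^2+4(1-k)\big)^{3/2}} .
\end{equation}
For $k\in[0,1]$, the bracket is at most $-3$ when $b=1/2$, and at least $3/4$ when $b=5/4$.

(a) Choose $\bar x\in\partial\Omega$ with $\bar x'=x'$ and $|x-\bar x|=s-t$. Apply Lemma~\ref{lem:expand} with $\sigma=1/s$, $\delta=1/4$ and
\[
U_1(y)=G_b(x/s+y)-G_b(x/s),\qquad U_0(y)=G_b(\bar x/s+y),\qquad b=\tfrac12 .
\]
Exchanging the two factors $\R^4$ shows that $\P(\bar x+N\in\Omega)=1/2$. Also $\mathcal H(U_0)(0)=0$, so $\mathcal R(U_0)=0$. Since $\|U_1-U_0\|_{C^4}\le C(s-t)/s$ and the level sets are null, the probability in (a) equals
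\[
\tfrac12+\tfrac12\varphi(0)\mathcal H(G_{1/2})(x)+O\big((s-t)/s^3\big)+O(e^{-cs^2}).
\]
Now use \eqref{eq:H}.

(b) We first choose $\eta\le1/4$ and then $m_0$. Since $m_0\le G\le s^{13/4}$, we may assume that $s$ is large in terms of $\eta$. Put $r=z+\eta s\ge1$ and $h=\eps r^{9/10}$. At $X$ we have $h\le G$ and $h/r\le1$. Also
\[
|\nabla G|\asymp s^{9/4},\qquad|\nabla^2G|\le Cs^{5/4},\qquad G\asymp(s-t)s^{9/4},\qquad|\nabla G|\,\mathcal H(G)\ge cG/s^2 .
\]
Let $\nu=\nabla U/|\nabla U|$, and let $\Pi$ be the projection onto $\nu^\perp$. Then $|\nabla U|\mathcal H(U)=\tr(\Pi\nabla^2G)-\tr(\Pi\nabla^2h)$. The horizontal part of $\nu$ differs from $\nabla G/|\nabla G|$ by at most
\[
C\eta(h/r)s^{-9/4}+C(h/r)^2s^{-9/2}\le C\eta(h/r)s^{-9/4}.
\]
Hence $\tr(\Pi\nabla^2G)\ge cG/s^2-C\eta h/(rs)$. Next, $|\ip\nu{\nabla r}|\le\eta+Cs^{-9/4}\le1/2$, so $|\Pi\nabla r|^2\ge3/4$. Thus
\[
-\tr(\Pi\nabla^2h)=\frac9{100}\frac h{r^2}|\Pi\nabla r|^2-\frac9{10}\frac{\eta h}r\tr(\Pi\nabla^2s)\ge c\frac h{r^2}-C\frac{\eta h}{rs}.
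\]
These constants do not depend on $\eta$. Since $2h/(rs)\le h/r^2+G/s^2$, a small choice of $\eta$ gives $\mathcal H(U)(X)\ge c(s-t)/s^2$.

Apply Lemma~\ref{lem:expand} in $\R^9$ with $\sigma=1/s$, $\delta=\eta/4$ and $U_1(y)=s^{-13/4}(U(X+sy)-U(X))$. Take $U_0$ as in (a), with $b=5/4$, constant in the last variable. On $B_{\delta s}(X)$ the function $r$ is comparable to $r(X)\ge\eta s$. So $h$ contributes at most $Cs^{-13/4}h(X)\le C(s-t)/s$ to the $C^5$ norm of $U_1$. Therefore
\[
\P(U(X+N)>U(X))-\tfrac12\ge c\,\frac{s-t}{s^2}-C\,\frac{s-t}{s^3}-Ce^{-cs^2}.
\]
As $s-t\ge\frac12m_0s^{-9/4}$, the right side is positive for large $m_0$.
\end{proof}

\begin{lemma}\label{lem:spread}
Let $\chi:\R^9\to[0,1]$ be Borel. Suppose that, for some $C_1>0$, we have $\chi=1$ almost everywhere on each of the sets
\[
\Omega\times(-\infty,0),\qquad\{G>C_1(1+s^{17/20})\}\times\R,\qquad\{V_\chi>0\}\cap(\Omega\times\R).
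\]
Then $V_\chi>0$ on $\{G>m_0\}\times\R$.
\end{lemma}

\begin{proof}
Take $U$ from Lemma~\ref{lem:barrier}(b), with $\eps>0$. Note that $\{U\ge m_0\}\subseteq\Omega\times\R$. Since $17/20<9/10$, the set
\[
S=\{U\ge m_0,\ z\ge0,\ G\le C_1(1+s^{17/20}),\ V_\chi\le0\}
\]
is compact. By hypothesis, $\chi=1$ almost everywhere on $\{U\ge m_0\}\setminus S$.

If $S$ is non-empty, let $X$ maximize $U$ over $S$. Then $\chi=1$ almost everywhere on $\{U>U(X)\}$. Lemma~\ref{lem:barrier}(b) gives $V_\chi(X)>0$, a contradiction. So $S$ is empty. Letting $\eps\downarrow0$, we get $\chi=1$ almost everywhere on $\{G>m_0\}\times\R$. Now apply Lemma~\ref{lem:barrier}(b) with $\eps=0$, in which case $z$ plays no role.
\end{proof}

\begin{lemma}\label{lem:thin}
There is an absolute constant $s_0$, with $s_0^{13/4}>m_0$, such that the following holds. Let $P\subseteq\Omega\cap\{s>s_0\}$ be a non-empty balanced Borel subset of $\R^8$. Suppose that $\one_P$ depends only on $(s,t)$ and is non-increasing in $t$. Then $P\supseteq\{G>C_1(1+s^{17/20})\}$ for some $C_1>0$.
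\end{lemma}

\begin{proof}
Let $v(s)=\min\{1,\inf\{s-t:(s,t)\in P\}\}$, with $\inf\emptyset=\infty$. It suffices to prove that $v(S)\le S^{-7/5}$ for all large $S$. Indeed, monotonicity in $t$ then gives $G\le2s^{9/4-7/5}=2s^{17/20}$ at all points of $\Omega\setminus P$ with large $s$.

\emph{Step 1.} After increasing $s_1$, we claim that there is an absolute $c_1\in(0,1)$ with
\begin{equation}\label{eq:harnack}
v(s')\ge c_1^{1+|s-s'|}\,v(s)^{1.01}\qquad\text{for }s,s'\ge s_1 .
\end{equation}
Consider the strip $\{s\ge s_1,\ 0\le s-t\le1\}$. As $s\to\infty$ in the strip, $\Omega-x$ locally approaches a half-space. Hence $-\partial_tV_\Omega-\varphi((s-t)/\sqrt2)/\sqrt2\to0$ uniformly. Since $V_\Omega=0$ on $\partial\Omega$, we have $V_\Omega\asymp s-t$ on the strip if $s_1$ is large. Likewise, the density of $(|x'+N'|-s,\,|x''+N''|-t)$ converges locally uniformly to the standard normal density. So it is bounded below on $[-3,3]^2$.

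Put $\rho=V_\Omega-V_P=\P(\cdot+N\in\Omega\setminus P)$. Because $P$ is balanced, on the strip we have
\begin{equation}\label{eq:rho}
\rho\ge c(s-t)\ \text{ outside }P,\qquad\rho\le C(s-t)\ \text{ in }P .
\end{equation}
A point $x$ with coordinates $(s,s-v(s)/2)$ is not in $P$, so $\rho(x)\ge cv(s)$. H\"older's inequality, applied to the Gaussian likelihood ratio, gives $\rho(y)\ge c\rho(x)^{1.01}$ for $|x-y|\le3$. By \eqref{eq:rho}, $v(s')\ge cv(s)^{1.01}$ whenever $|s'-s|\le1$.

Next suppose that $v\ge\lambda$ on a unit interval $I\subseteq[s_1,\infty)$. Then $\Omega\setminus P$ contains the region $\{s\in I,\ 0<s-t<\lambda\}$, whose area in the quarter plane is $\lambda$. By the density bound, $\rho\ge c\lambda$ at points of the strip whose $s$-coordinate is within one of $I$. By \eqref{eq:rho}, $v\ge c\lambda$ at those coordinates. Iteration proves \eqref{eq:harnack}.

\emph{Step 2.} Take $s_0\ge\max\{s_1,1\}$ with $s_0^{13/4}>m_0$. Since $v(s_0)=1$, inequality \eqref{eq:harnack} gives $s-t\ge c_1^{\,s}$ on the closure $\overline P$. If $s_0$ is a large absolute constant, this absorbs the last term in Lemma~\ref{lem:barrier}(a). Hence
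\begin{equation}\label{eq:upper}
\P\big(G_{1/2}(x+N)\ge G_{1/2}(x)\big)\le\tfrac12-c\,\frac{s-t}{s^2}\qquad\text{for }x\in\overline P .
\end{equation}

Suppose that $v(S)>S^{-7/5}$ for arbitrarily large $S$. For such an $S$, let $x$ minimize $G_{1/2}$ over the compact set $\overline P\cap\{s\le S\}$. Since $P$ is non-empty, the minimum stays bounded as $S\to\infty$. Let $(s,t)$ be the coordinates of $x$, and put $D=S-s$. By \eqref{eq:harnack}, $s-t\ge c_1^{1+D}S^{-1.414}$.

If $D\le(\log S)^{3/4}$, then $G_{1/2}(x)\ge(s-t)s^{3/2}\ge S^{0.086-o(1)}$, which is impossible for large $S$. So $D>(\log S)^{3/4}$. Now $V_P(x)\ge0$ and $P\subseteq\{G_{1/2}\ge G_{1/2}(x)\}\cup\{s>S\}$. By \eqref{eq:upper},
\[
c\,c_1^{1+D}S^{-3.414}\le\P(|N|>D)\le Ce^{-D^2/4}.
\]
This also fails for large $S$, since $D^2/(D+\log S)\to\infty$.
\end{proof}

\section{Proofs of Results in Sections~\ref{sec:limit} and~\ref{sec:suff}}

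\subsection{Proof of Proposition~\ref{prop:hulc}}

The interval misses the target exactly when all $B$ estimates lie strictly on one side of it. Let $q_\pm(h)=\P(\pm(f(h+Y)-f(h))>0)$. In (a), the miscoverage is $q_+(h)^B+q_-(h)^B$. This is at most $2^{1-B}$ for all $B$ if and only if $q_\pm(h)\le1/2$. In (b), choose $h$ and a sign for which $q_\pm(h)=1/2+\delta>1/2$. Then apply the portmanteau theorem to the corresponding open half-space under $P_{n,h}$. \qed

\subsection{Proof of Proposition~\ref{prop:suff}}

In the coordinates $(\tau,\eta)$ the minimization splits, and $f(y)$ is the unique minimizer of $\F_1(\tau)-\tau\ip ay$. It is therefore non-decreasing in $\ip ay$. So $f(h+Y)\ge f(h)$ whenever $\ip aY\ge0$, and $f(h+Y)\le f(h)$ whenever $\ip aY\le0$. The last assertion follows in the same way from the Berry--Esseen theorem for $\ip a{\overline W_n}$. \qed

\section{Proofs of Results in Section~\ref{sec:nec}}

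We prove the results of Section~\ref{sec:bernstein} first.

\subsection{Proof of Lemma~\ref{lem:levels}}

The function $f=\partial_z\psi$ is continuous and non-decreasing in $z$. For any $X_0$, convexity gives $\psi(X)\ge\psi(X_0)+\ip{T(X_0)}{X-X_0}$. Hence, for each fixed $x$,
\[
\lim_{z\to\infty}f(x,z)=\lim_{z\to\infty}\psi(x,z)/z\ge f(X_0).
\]
So this limit is $\sup f$. Likewise, the limit as $z\to-\infty$ is $\inf f$. Thus $A=\{f<\tau\}$ is the open subgraph of a finite Borel function $w_\tau$, and $f(x,w_\tau(x))=\tau$. Since $A$ is balanced and $V_A$ is continuous, $V_A(x,w_\tau(x))=0$. This is \eqref{eq:graph}. Analyticity was shown just before \eqref{eq:cal}. \qed

\subsection{Proof of Theorem~\ref{thm:flat}}

We may assume that $d\ge1$.

\paragraph{Part (a), Step 1: decay of flatness.}
Fix $X\in\Gamma$. The constants below do not depend on $X$. Let $\eps(R)$ be the minimum of $|(A_{X,R}\triangle H)\cap B_1|$ over half-spaces $H$, and let $H_R$ attain it. If $X'\in\Gamma$ and $|X'-X|\le R/2$, then
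\begin{equation}\label{eq:near}
\min\Big\{\tfrac12,\ \dist\Big(\frac{X'-X}R,\partial H_R\Big)\Big\}\le C\big(\eps(R)^{1/p}+R^{-1}\big).
\end{equation}
Indeed, consider the ball about $(X'-X)/R$ whose radius is the left side. It lies in $B_1$ and on one side of $\partial H_R$, so the bound follows from Lemma~\ref{lem:density}.

Suppose that $\eps(R)$ is small and $R$ is large. By \eqref{eq:near} with $X'=X$, we can apply \ref{G3} to $H_R$ and the set $M$ of Lemma~\ref{lem:approx}. This gives
\[
\eps(\vartheta R)\le C\vartheta^{1/4}\eps(R)+C\vartheta^{-p}R^{-\beta}.
\]
Fix $\vartheta\le\min\{\eps_1,1/2\}$ with $C\vartheta^{1/4}\le1/2$. Then there are $\eps_0,R_0>0$ such that
\[
R\ge R_0,\quad\eps(R)\le\eps_0\qquad\Longrightarrow\qquad\eps(\vartheta R)\le\tfrac12\eps(R)+CR^{-\beta}\le\eps_0 .
\]
By hypothesis, $\liminf_{R\to\infty}\eps(R)=0$. Also $\eps(R')\le\vartheta^{-p}\eps(R)$ for $R'\in[\vartheta R,R]$. So for each $R\ge R_0$ there are arbitrarily large $k$ with $\eps(\vartheta^{-k}R)\le\eps_0$. Iterating downward and letting $k\to\infty$ gives $\eps(R)\le CR^{-\beta}$.

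For large $R$, the boundary $\partial H_R$ passes close to the origin by \eqref{eq:near}. Comparing the scales $R$ and $R'\in[R,2R]$, we see that the inner unit normals of $H_R$ and $H_{R'}$ differ by at most $CR^{-\beta}$. They therefore converge to a unit vector $\nu$, at the rate $CR^{-\beta}$, and $A_{X,R}\to\{\ip\nu\cdot>0\}$ in $L^1(B_1)$. Changing $X$ translates $A_{X,R}$ by a vector that tends to zero, so $\nu$ does not depend on $X$. Using \eqref{eq:near} at $X$ and $X'$, with $R=2|X'-X|+C$, we obtain
\begin{equation}\label{eq:height}
|\ip\nu{X'-X}|\le C(1+|X'-X|)^{1-\beta/p}\qquad\text{for all }X,X'\in\Gamma .
\end{equation}

\paragraph{Part (a), Step 2: sliding.}
Fix a unit vector $e$ with $\ip e\nu>0$. By \eqref{eq:height}, for $t_0$ large the connected set
\[
\mathcal C=\{Z:\ |Z|>t_0,\ \ip Z\nu>\tfrac12\ip e\nu|Z|\}
\]
has the property that $X\pm\mathcal C$ avoids $\Gamma$ for every $X\in\Gamma$. The convergence of $A_{X,R}$ then shows that $X+\mathcal C\subseteq A$ and $X-\mathcal C\subseteq A^c$. Every line parallel to $e$ meets both of these sets, and so meets $\Gamma$. Applying the inclusions at a point of intersection gives $A+te\subseteq A$ for all $t>2t_0$.

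Let $t_*\ge0$ be the least number such that $A+te\subseteq A$ for all $t>t_*$. Suppose that $t_*>0$. By continuity, $V_A(\cdot+t_*e)\ge V_A$, so $A+t_*e\subseteq A$. With $S=(A-t_*e)\setminus A$,
\[
V_A(X+t_*e)-V_A(X)=\P(X+N\in S).
\]
Along each line parallel to $e$, the function $\one_A$ is eventually $0$ at one end and eventually $1$ at the other. So $S$ meets the line in a set of length exactly $t_*$.

Suppose that $\dist(X,\Gamma)\le r_0$. On lines through $B_1(X)$, these sets lie within a fixed distance of $X$, by the inclusions at a nearby point of $\Gamma$. Hence $\P(X+N\in S)\ge\delta$, where $\delta>0$ does not depend on $X$. If instead $X\in A$ and $\dist(X,\Gamma)>r_0$, then $V_A(X)\ge1/4$. Thus $V_A(X+t_*e)\ge\min\{\delta,1/4\}$ for all $X\in A$. Since $V_A$ is Lipschitz, $A+te\subseteq A$ for all $t$ near $t_*$, a contradiction.

So $A+Z\subseteq A$ whenever $\ip Z\nu>0$. Hence $A$ is a half-space and $w$ is affine.

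\paragraph{Part (b).}
Adding variables on which $w$ does not depend, we may assume that $p=8$. By Lemma~\ref{lem:approx}, \ref{G2} and a diagonal argument, some blow-down $M$ of $A$ is a minimizing cone. By Lemma~\ref{lem:density}, $0\in\partial M$.

Since $\one_M$ is non-increasing in $z$, the last coordinate $\nu_z$ of its outer normal is non-negative. On $\partial M\setminus\{0\}$ this function is homogeneous of degree zero. It satisfies the Jacobi equation $\Delta\nu_z+|\mathrm{II}|^2\nu_z=0$, where $\mathrm{II}$ is the second fundamental form. Integration over the compact link $\partial M\cap S^7$ gives $|\mathrm{II}|^2\nu_z\equiv0$.

The link is connected, because any two closed minimal hypersurfaces of the sphere meet \citep{frankel}. By analyticity, either $\mathrm{II}\equiv0$ or $\nu_z\equiv0$. In the first case $M$ is a half-space. In the second, $M$ is invariant under vertical translations. Then $\partial M$ is smooth at the origin too, and the cone $M$ is again a half-space. Part (a) completes the proof.

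\paragraph{Part (c).}
Let $(x_n)$ be the Markov chain with kernel $K$ and $x_0=0$. Put $X_n=(x_n,w(x_n))$ and $\xi_n=\nabla w(x_n)$. Then
\[
\E|\xi_n|^2\le\E g(x_n)\le g(0)<\infty .
\]
So Lemma~\ref{lem:step} applies at every $x_n$ almost surely, and $(\xi_n)$ is a martingale bounded in $L^2$. Almost surely, $\xi_n$ converges to a finite limit $\xi_\infty$, and $\sum_n\delta(x_n)^2<\infty$.

Let $b_n$ be the conditional mean of $X_{n+1}-X_n$ given the past. Lemma~\ref{lem:step} has the following almost sure consequences. Taking $Q=1$ gives $m(x_n)\to m_{\xi_\infty}>0$. Hence $\sum_n|b_n|^2<\infty$, and so $n^{-1/2}\sum_{k<n}|b_k|\to0$. The conditional covariance of $X_{n+1}-X_n-b_n$ tends to $\Pi_{\xi_\infty}$. Its conditional fourth absolute moment tends to $d(d+2)$.

Delete those centred increments whose conditional fourth moment exceeds $d(d+2)+1$. Almost surely only finitely many are deleted, and the rest are square-integrable martingale differences. We now use the martingale central limit theorem \citep[Corollary 3.1]{hh}: under the conditional Lindeberg condition, a martingale divided by $\sqrt n$ whose conditional variance converges in probability to a finite random limit converges in law to the corresponding normal variance mixture. With the Cram\'er--Wold device, this gives
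\[
X_n/\sqrt n\ \overset d\to\ \Pi_{\xi_\infty}N,\qquad N\text{ independent of }\xi_\infty .
\]

By Lemma~\ref{lem:approx}, $A/\sqrt n$ converges to a minimizer $M$ along a subsequence. By Lemma~\ref{lem:density}, each compact set disjoint from $\partial M$ is eventually disjoint from $\Gamma/\sqrt n$ along this subsequence. Since $X_n\in\Gamma$, the portmanteau theorem gives $\Pi_{\xi_\infty}N\in\partial M$ almost surely. Conditioning on $\xi_\infty$, we see that the closed set $\partial M$ contains a hyperplane $\{z=\ip\xi x\}$.

The function $\one_M$ is non-increasing in $z$ and locally constant off the null set $\partial M$. If it equalled $1$ on a ball above the hyperplane, it would equal $1$ on the whole vertical tube below that ball. This is impossible, since the tube contains points of $\partial M$. Likewise, it cannot equal $0$ on a ball below the hyperplane. So $M$ is a half-space, and part (a) applies. \qed

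\subsection{Proof of Theorem~\ref{thm:exist}}

It suffices to take $d=8$, since further variables can be added trivially.

\paragraph{Step 1: approximate solutions.}
Let $\mathcal W$ be the set of bounded Borel functions $w(s,t)$ that are non-decreasing in $s$ and satisfy $w(t,s)=-w(s,t)$. They are non-increasing in $t$ and non-negative on $\Omega$. Let $\mathcal Tw(x)$ be the unique $z$ with $\E\Phi(w(x+N)-z)=1/2$. If $A$ is the subgraph of $w$, then $V_A(x,z)$ has the sign of $\mathcal Tw(x)-z$.

The map $\mathcal T$ preserves order and commutes with adding constants, so it is $1$-Lipschitz in the supremum norm. It maps $\mathcal W$ to itself, because $|x'+N'|$ is stochastically increasing in $|x'|$.

Let $x_0$ have coordinates $(s_0,0)$, so that $G(x_0)>m_0$. For $R>G(x_0)$, let
\[
g_R(s,t)=\one\{G(s,t)>R\}-\one\{G(t,s)>R\}.
\]
Then $g_R\in\mathcal W$ and $g_R(x_0)=0$. For $\lambda\ge0$, the contraction principle gives a unique solution $w_{R,\lambda}\in\mathcal W$ of
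\begin{equation}\label{eq:fixed}
w=\frac{R+\lambda}{R+\lambda+1}\,\mathcal Tw+\lambda g_R .
\end{equation}
It is continuous in $\lambda$, and $w_{R,0}=0$.

\paragraph{Step 2: normalization.}
We claim that $w_{R,\lambda}(x_0)=1$ for some $\lambda=\lambda_R$. Fix $R$. Choose $\lambda_j\to\infty$ so that the indicators $\chi_j$ of the subgraphs of $w_j=w_{R,\lambda_j}$ converge weak-$*$ to some $\chi$. Then $V_{\chi_j}\to V_\chi$ locally uniformly.

We check the hypotheses of Lemma~\ref{lem:spread}. Since $w_j\ge0$ on $\Omega$ and $w_j\ge\lambda_j$ on $\{G>R\}$, the first two hold with $C_1=R$. For the third, let $x\in\Omega$ and $V_\chi(x,z)>0$. Then $V_\chi(x,z')>0$ for some $z'>z$, so $\mathcal Tw_j(x)>z'$ for large $j$. By \eqref{eq:fixed}, $w_j(x)>z$ for large $j$. Hence $\chi=1$ almost everywhere on the set of such points.

The lemma gives $V_\chi(x_0,2)>0$, so $w_j(x_0)>2$ for large $j$. The claim follows by continuity in $\lambda$.

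\paragraph{Step 3: the limit.}
Now let $\chi$ be a weak-$*$ limit of the indicators of the subgraphs of $w_{R,\lambda_R}$, along a sequence $R\to\infty$. Write $V=V_\chi$. For each fixed $x$, we have $g_R(x)=0$ for large $R$. The argument of Step 2 therefore shows that $\chi=1$ almost everywhere on $\{V>0\}$ and $\chi=0$ almost everywhere on $\{V<0\}$.

Since $\chi=1$ almost everywhere on $\Omega\times(-\infty,0)$, the function $V$ is not identically zero. Thus $\chi=\one_{\{V>0\}}$ almost everywhere. By \eqref{eq:fixed}, $\mathcal Tw_{R,\lambda_R}(x_0)\to1$, so
\begin{equation}\label{eq:pin}
V(x_0,1)=0 .
\end{equation}
Moreover, $V$ depends only on $(s,t,z)$. It is non-decreasing in $s$, non-increasing in $t$ and $z$, and satisfies $V(t,s,-z)=-V(s,t,z)$.

\paragraph{Step 4: the limit is an entire graph.}
Let $P=\{x:\ V(x,z)>0\text{ for all }z\}$. By dominated convergence, $V(x,z)\downarrow V_P(x)$ as $z\to\infty$. It follows that $P$ is balanced in $\R^8$. If $s\le t$, then $V(s,t,0)\le V(t,t,0)=0$, so $P\subseteq\Omega$. By \eqref{eq:pin} and monotonicity, $P\subseteq\{s>s_0\}$.

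Suppose that $P$ is non-empty. Lemma~\ref{lem:thin} then supplies the second hypothesis of Lemma~\ref{lem:spread}, and the other two were checked in Step 3. So $V(x_0,1)>0$, contrary to \eqref{eq:pin}.

Hence $P$ is empty, and $V(x,z)\to-1/2$ as $z\to\infty$. By symmetry, $V(x,z)\to1/2$ as $z\to-\infty$. So $\{V>0\}$ is the subgraph of a finite function $w$, and $V(x,w(x))=0$. This is \eqref{eq:graph}. As shown before \eqref{eq:cal}, $V$ then vanishes only on the graph, and $w$ is analytic. Thus $w(0)=0$ and $w(x_0)=w(-x_0)=1$, so $w$ is not affine. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Sufficiency is Proposition~\ref{prop:suff}. For necessity, substitute $u=Su'$ and $y'=S^\top y$ with $S$ invertible. This replaces $\F,\Sigma,\ell$ by $\F\circ S$, $S^\top\Sigma S$, $S^\top\ell$. It preserves median regularity, separability and each of (i)--(iii). After also rescaling $\ell$, we may assume that $\Sigma=I$ and $\ell=e_p$. The case $p=1$ is trivial, so let $p\ge2$.

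We first show that $w_\tau$ is affine for almost every $\tau\in(\inf f,\sup f)$. Under (iii), this is Theorem~\ref{thm:flat}(b).

\paragraph{The strongly convex case.}
Write $w=w_\tau$ and $w_j=w_{\tau+1/j}\ge w$ for large $j$. Define
\[
g(x)=\liminf_{j\to\infty}\,j\,(w_j(x)-w(x))\in[0,\infty].
\]
The function $\tau\mapsto w_\tau(0)$ is monotone, so $g(0)<\infty$ for almost every $\tau$. Fix such a $\tau$. We show that $g\ge\mu(1+|\nabla w|^2)$ and $Kg\le g$. It is enough to consider a point $x$ with $g(x)<\infty$, and to work along a subsequence that attains the limit inferior at $x$.

Strong convexity gives $\ip{T(X')-T(X)}{X'-X}\ge\mu|T(X')-T(X)|^2$. Equivalently, $X\mapsto2\mu T(X)-X$ is $1$-Lipschitz. Apply this to its last coordinate at
\[
X'=(x,w_j(x)),\qquad X=(x+v/j,\,w(x+v/j)),\qquad v\in\R^d .
\]
Here $f(X')-f(X)=1/j$. Multiplying by $j$ and passing to the limit gives
\[
(2\mu-D)^2\le|v|^2+D^2,\qquad\text{where }D=g(x)-\ip{\nabla w(x)}v .
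\]
Thus $D\ge\mu-|v|^2/(4\mu)$. The choice $v=2\mu\nabla w(x)$ yields $g(x)\ge\mu(1+|\nabla w(x)|^2)$.

Since both $w$ and $w_j$ solve \eqref{eq:graph},
\begin{multline*}
\int\gamma(y-x)\big[\Phi(w_j(y)-w_j(x))-\Phi(w(y)-w_j(x))\big]dy\\
=\int\gamma(y-x)\big[\Phi(w(y)-w(x))-\Phi(w(y)-w_j(x))\big]dy .
\end{multline*}
Multiply by $j$. The right side tends to $m(x)g(x)$. On the left, $j$ times the bracket is non-negative, and its limit inferior is at least $\varphi(w(y)-w(x))g(y)$. Fatou's lemma gives $Kg(x)\le g(x)$. Theorem~\ref{thm:flat}(c), applied with $g/\mu$, shows that $w$ is affine.

\paragraph{The homogeneous case.}
Under (ii), $f$ is positively homogeneous of degree $r=1/(q-1)$, and $f(0)=0$. Let $0<\tau<\sup f$. As $R\to\infty$, the sets $\{f<\tau\}/R=\{f<\tau R^{-r}\}$ decrease to the closed cone $M=\{f\le0\}$.

This cone is balanced and contains the origin, so it has positive measure. Its vertical sections are closed downward and bounded above, since $M\subseteq\{z<w_\tau(x)\}$. Hence $\partial_zV_M<0$ everywhere. Being a cone, $M$ contains no point $(0,z)$ with $z>0$, so $V_M(0)=0$. Up to a null set, $M=\{V_M>0\}$. Dilating about the origin shows that $M$ agrees almost everywhere with the half-space $\{\ip{\nabla V_M(0)}\cdot>0\}$. By Theorem~\ref{thm:flat}(a), $w_\tau$ is affine. For $\inf f<\tau<0$, argue in the same way with the cone $\{f\ge0\}$.

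\paragraph{From flat level sets to separability.}
The affine functions $w_\tau$ are ordered, so they have a common slope $b$. Their levels are dense in $(\inf f,\sup f)$. Hence $f(x,z)=f_0(z-\ip bx)$ for a continuous non-decreasing $f_0$. This also holds, with $b=0$, if $f$ is constant. Integration in $z$ gives
\[
\psi(x,z)=\psi_1(z-\ip bx)+\psi_2(x),
\]
where $\psi_1(t)=\int_0^tf_0$ and $\psi_2(x)=\psi(x,\ip bx)$ are convex. Since $\F=\psi^*$,
\[
\F(\eta,\tau)=\psi_1^*(\tau)+\psi_2^*(\eta+\tau b)\qquad\text{for all }(\eta,\tau)\in\R^d\times\R .
\]
So $\F$ is separable along $e_p$, with $a=(-b,1)$. \qed

\subsection{Proof of Theorem~\ref{thm:nine}}

As before, take $\Sigma=I$ and $\ell=e_p$. Let $w$ be given by Theorem~\ref{thm:exist}. Choose a smooth convex function $k$ on $\R$ with $k(0)=0$ and
\[
2k'(r^2)\ge1+\max_{|x|\le r}\|\nabla^2w(x)\|_{\rm op}\qquad\text{for all }r\ge0 .
\]
Define
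\[
\psi(x,z)=\log\cosh(z-w(x))+k(|x|^2).
\]
Its Hessian is a non-negative rank-one matrix plus the horizontal block $\nabla^2[k(|x|^2)]-\tanh(z-w(x))\nabla^2w(x)\succeq I$. So $\psi$ is finite, smooth and convex, with $\psi(0)=0$ and $\nabla\psi(0)=0$. Therefore $\F=\psi^*$ is non-negative and superlinear, vanishes at the origin, and satisfies \ref{A1} with $T=\nabla\psi$.

The contrast is $f(x,z)=\tanh(z-w(x))$. For $h=(x,z)$, the variable $f(h+N)$ has no atoms, and
\[
\P\big(f(h+N)<f(h)\big)=\E\Phi\big(w(x+N)-w(x)\big)=\tfrac12 .
\]
If $\F$ were separable, Proposition~\ref{prop:suff} would show that the zero set of $f$ contains a hyperplane. That set is the graph of $w$, which is not affine. \qed

\subsection{Proof of Corollary~\ref{cor:all}}

If $T$ is affine, then $T(h+Y)-T(h)$ is a centred Gaussian vector. If the range of $T$ lies in $u_0+\R a$, then $\psi-\ip{u_0}\cdot$ is a convex function of $\ip a\cdot$, so every contrast is monotone in $\ip a\cdot$. In both cases, all contrasts are median regular.

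Conversely, suppose that all contrasts are median regular. By Theorem~\ref{thm:main} and Proposition~\ref{prop:suff}, each $f_\ell=\ip\ell T$ is a continuous function of one linear form. If $T$ is not affine, choose $\ell$ such that $f_\ell=g(\ip a\cdot)$ with $g$ not affine.

Suppose that some $f_{\ell'}$ is not a function of $\ip a\cdot$. Then neither is $f_{\ell+\ell'}$. So there are $v',v''$ with $\ip a{v'}=\ip a{v''}=1$ such that $f_{\ell'}$ is invariant along $v'$ and $f_{\ell+\ell'}$ is invariant along $v''$. Take successive differences of $f_\ell=f_{\ell+\ell'}-f_{\ell'}$ with the steps $tv'$ and $tv''$. This shows that all second differences of $g$ vanish, a contradiction.

Hence $T(y)$ depends only on $\ip ay$. Monotonicity of $T$ gives $\ip{T(y)-T(y')}{y-y'+v}\ge0$ for every $v\in a^\perp$. So $T(y)-T(y')$ is parallel to $a$. \qed

\end{document}
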